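# Sharp Inner Tolerances for Inexact Time Stepping in Parabolic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product with the reduced Hessian of a parabolic control problem requires $k$ backward Euler steps for the state and $k$ for the adjoint. We determine how loosely these steps may be solved, in exact arithmetic and in the worst case over all residuals that pass a Euclidean stopping test. Suppose each solve starts from the previous state and reduces its residual by a factor $\tau<1$. Over all symmetric positive definite problems, the relative terminal error, in a norm weighted by the time-step matrix, then grows like $k^{\theta/2}$, where $\theta=(1-\sqrt{1-\tau^2})/(1+\sqrt{1-\tau^2})$. We also treat the unregularized boundary control problem of Du, Haber, Karampataki and Szyld on an $n\times n\times n$ grid with $k\le n^2$. For their stopping test, the largest safe tolerance per unit of relative Hessian error has order $1/(k+n^{3/2})$. For the test above and $k=n^2$, the Hessian error is bounded independently of the mesh if $\tau<2\sqrt2/3$, and is unbounded if $\tau>2\sqrt2/3$.

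## 1. Introduction

Many control problems for the heat equation are solved by applying conjugate gradients (CG) to a reduced Hessian $H$ that is never formed. A product $Hp$ is obtained from two sweeps through the time interval, with an iterative solve at each step, so that one really computes $(H+E)p$. The theory of inexact Krylov methods says how large $\|E\|$ may be; see [9], [11]. This bound must then be converted into a tolerance for each time step.

Du, Haber, Karampataki and Szyld [5] make this conversion for the recovery of time-independent Dirichlet data on the unit cube from the terminal state. Let the mesh size be $1/n$, let there be $k\le n^2$ time steps, and suppose that $\|E\|\le\eta\|H\|$ is wanted, with $\eta\le1$. For a constant direction $p$, the tolerance derived in [5, §5] has order $\eta/(kn^{3/2})$. We ask how far it can be enlarged.

For the stopping test of [5], which compares the residual with the right-hand side, we show that the answer is $\eta/(k+n^{3/2})$, up to absolute constants. The question is more delicate for the other common test, in which the solver starts from the previous state and reduces the initial residual by a factor $\tau$. There each error changes the size of the errors allowed later. Put

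$$a=\sqrt{1-\tau^2},\qquad \theta=\theta(\tau)=\frac{1-a}{1+a}.\tag{1.1}$$

Let $\mathcal E_k(\tau)$ be the worst relative terminal error over all symmetric positive definite problems, as defined in section 2.2. We prove that

$$\Big(\frac{(1-\tau^2)k}{81}\Big)^{\theta}\le 1+\mathcal E_k(\tau)^2\le (e^{19}k)^{\theta}\qquad(0<\tau<1,\ k\ge1).\tag{1.2}$$

Thus backward Euler loses its unconditional stability at every fixed tolerance, with an explicit exponent. As $k\to\infty$, the largest tolerance that guarantees error $\epsilon$ is $(2+o(1))\sqrt{\log(1+\epsilon^2)/\log k}$.

In the problem of [5] this instability competes with the partial smoothness of states driven by boundary data. For $k=n^2$, the smoothness prevails when $\tau<2\sqrt2/3$, and a mesh-independent tolerance of order $\eta$ is then necessary and sufficient. Above that threshold the worst relative error of the Hessian product is $n^{\theta-1/2+o(1)}$.

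Incomplete iteration for parabolic problems goes back at least to [3]. Sufficient conditions for stability and accuracy, with extrapolated initial guesses, are given in [2] and [10, Ch. 11]. In the language of proximal methods, summable relative errors suffice for convergence [8], while a related constant relative error rule can produce unbounded iterates in Hilbert space [6]. Our recurrence is also gradient descent with relative errors, for which [12] bounds gradient norms.

Two earlier results are especially close to our arguments. The path length of exact gradient descent on quadratics has worst-case order $\sqrt{\log(\text{condition number})}$ [7], which accounts for the square root of the logarithm to first order in $\tau$. Maximal regularity with the time weight $t^\beta$ holds for $\beta<1$ and fails for $\beta\geq1$ [1]; Lemma 3.1 below is a discrete estimate of that kind with explicit weights. Its proof combines the constraints with multipliers, as in performance estimation [4]. We have not found (1.2), or the sharp tolerances for boundary control, in the literature.

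Our lower bounds concern what a stopping test can guarantee. We do not claim that a particular inner solver produces the worst residuals, and the bounds do not cover higher-order extrapolated initial guesses.

Section 2 describes the two tests. Sections 3 and 4 prove the two halves of (1.2), section 5 treats boundary control, and section 6 concludes.

## 2. Details of the problem

**2.1. The inexact product.** Norms of vectors are Euclidean. Let $\hat A$ be symmetric positive definite, let $M$ be the control matrix, and put

$$B=I+\delta t\,\hat A,\qquad X=\hat A^{-1}M,\qquad J_l=\delta t\sum_{j=1}^lB^{-j}M=(I-B^{-l})X.$$

Write $J=J_k$, and note that $\|J_l\|\le\|J\|$ for $l\le k$. Without regularization the reduced Hessian is $H=J^TJ$. Given $p$, set $f=\delta t\,Mp$. The two sweeps, each numbered in the order of computation, are

$$Bz_i=z_{i-1}+f+s_i,\quad z_0=0;\qquad Bw_i=w_{i-1}+t_i,\quad w_0=z_k\qquad(1\le i\le k).$$

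Here $s_i,t_i$ are the inner residuals. The exact states are $\bar z_i=J_ip$. The computed product is $\delta t\,M^T\sum_{i=1}^kw_i=Hp+g$, where $g=Ep$. Solving the recurrences gives

$$g=J^T\sum_{i=1}^kB^{-(k-i+1)}s_i+\sum_{i=1}^kJ_{k-i+1}^Tt_i,\qquad \|g\|\le\|J\|\sum_{i=1}^k(\|s_i\|+\|t_i\|).\tag{2.1}$$

The test of [5] corresponds to a zero initial guess:

$$\|s_i\|\le\tau\|z_{i-1}+f\|,\qquad \|t_i\|\le\tau\|w_{i-1}\|.\tag{Z}$$

A warm start from the previous state gives instead

$$\|s_i\|\le\tau\|z_{i-1}+f-Bz_{i-1}\|,\qquad \|t_i\|\le\tau\|w_{i-1}-Bw_{i-1}\|.\tag{W}$$

**2.2. A single recurrence.** Let $C=I-B^{-1}$, so that $0\prec C\prec I$. Put $x_i=B(z_i-Xp)$. Since $BXp=Xp+f$, the forward sweep with test (W) and step-dependent tolerances $\tau_i\in(0,1)$ becomes

$$x_i=(I-C)x_{i-1}+s_i,\qquad \|s_i\|\le\tau_i\|Cx_{i-1}\|.\tag{2.2}$$

The adjoint sweep has the same form with $x_i=Bw_i$. We call a sequence satisfying (2.2) *admissible*, and write $\bar x_i=(I-C)^ix_0$. Define

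$$\mathcal E(\tau_1,\dots,\tau_k)=\sup\frac{\|x_k-\bar x_k\|}{\|x_0\|}=\sup\frac{\|B(z_k-\bar z_k)\|}{\|BXp\|}.$$

The supremum runs over all dimensions, all symmetric $0\prec C\prec I$, and all admissible sequences with $x_0\ne0$. Each of these arises from a forward sweep, by taking $B=(I-C)^{-1}$ and $M=\hat A$. Thus $\mathcal E$ compares the terminal error with the steady state $Xp$. For a constant tolerance we write $\mathcal E_k(\tau)$.

## 3. A computable upper bound

Starting from $c_0=d_0=0$ and $\Pi_0=1$, define

$$\nu_i=\frac{\tau_i^2}{1+c_{i-1}+d_{i-1}},\quad c_i=\frac{c_{i-1}+2}{1+\nu_i},\quad \kappa_i=1-\nu_ic_i,\quad d_i=\kappa_ic_i,\quad \Pi_i=(1+\nu_i)\Pi_{i-1},\tag{3.1}$$

and $q_i=\Pi_i-\Pi_{i-1}=\nu_i\Pi_{i-1}$. These numbers depend only on the tolerances. They satisfy

$$c_i=c_{i-1}+1+\kappa_i,\qquad 1-\kappa_i=\frac{\tau_i^2(c_{i-1}+2)}{c_{i-1}+d_{i-1}+1+\tau_i^2}.\tag{3.2}$$

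By induction $0\le\kappa_i<1$. Hence $c_i\ge i$ and $\nu_i\le\tau_i^2/i$. Our estimates come from the following scalar inequality, applied in an eigenbasis of $C$.

**LEMMA 3.1.** *Let $0\le\lambda<1$, let $x_0,\dots,x_k$ be arbitrary real numbers, and put*

$$s_i=x_i-(1-\lambda)x_{i-1},\qquad U_i=1+\frac{c_i\lambda}{1-\kappa_i\lambda},\qquad \zeta_i=x_i-(1+\nu_i)(1-\kappa_i\lambda)x_{i-1}.$$

*Then*

$$R:=x_0^2+\sum_{i=1}^k\frac{s_i^2-\tau_i^2\lambda^2x_{i-1}^2}{q_i}\ \ge\ \frac{U_kx_k^2}{\Pi_k}+\sum_{i=1}^k\frac{(1-\lambda)\zeta_i^2}{\nu_i\Pi_i(1-\kappa_i\lambda)}.\tag{3.3}$$

*Proof.* Let $V_i=1+c_i\lambda+d_i\lambda^2$. We claim that

$$\frac{s_i^2-\tau_i^2\lambda^2x_{i-1}^2}{\nu_i}+V_{i-1}x_{i-1}^2=\frac1{1+\nu_i}\Big(U_ix_i^2+\frac{(1-\lambda)\zeta_i^2}{\nu_i(1-\kappa_i\lambda)}\Big).$$

On both sides the coefficient of $x_i^2$ is $1/\nu_i$, because $\nu_ic_i=1-\kappa_i$. The coefficient of $x_ix_{i-1}$ is $-2(1-\lambda)/\nu_i$ on both sides. For $x_{i-1}^2$ we need

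$$(1-\lambda)^2-\tau_i^2\lambda^2+\nu_iV_{i-1}=(1+\nu_i)(1-\lambda)(1-\kappa_i\lambda).$$

By (3.1), both of these quadratics equal $1+\nu_i$ at $\lambda=0$, have derivative $\nu_ic_{i-1}-2$ there, and vanish at $\lambda=1$. This proves the claim. Divide it by $\Pi_{i-1}$ and sum, using $V_0=1$ and $U_i\ge V_i$. □

**THEOREM 3.2.** *For any tolerances $\tau_i\in(0,1)$,*

$$\mathcal E(\tau_1,\dots,\tau_k)^2\le\Pi_k-1\le\exp\Big(\sum_{i=1}^k\frac{\tau_i^2}{i}\Big)-1.$$

*Proof.* Consider one eigencoordinate, with eigenvalue $\lambda$. Put $P_i=\prod_{j\le i}(1-\kappa_j\lambda)$ and $\omega_i=(1-\lambda)^i/P_i\in(0,1]$. The successive differences of $x_i/(\Pi_iP_i)$ are $\zeta_i/(\Pi_iP_i)$. Therefore

$$x_k-\bar x_k=\Big(1-\frac{\omega_k}{\Pi_k}\Big)x_k+\sum_{i=1}^k\frac{(1-\lambda)^k}{\Pi_iP_i}\zeta_i.$$

By (3.3) and the Cauchy–Schwarz inequality, $(x_k-\bar x_k)^2\le FR$, where

$$F=\frac{(\Pi_k-\omega_k)^2}{\Pi_kU_k}+\sum_{i=1}^k\frac{\nu_i}{\Pi_i}\frac{(1-\lambda)^{2k-1}}{P_iP_{i-1}}\le\frac{(\Pi_k-\omega_k)^2}{\Pi_kU_k}+\omega_k\frac{\Pi_k-1}{\Pi_k}.\tag{3.4}$$

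Here we used $P_iP_{i-1}\ge P_kP_{k-1}$ and $\nu_i/\Pi_i=1/\Pi_{i-1}-1/\Pi_i$.

We next show by induction that $1-\omega_i\le(\Pi_i-1)(U_i-1)$, where $U_0=1$. The ratio $\rho=\omega_i/\omega_{i-1}=(1-\lambda)/(1-\kappa_i\lambda)$ satisfies

$$1-\rho=\nu_i(U_i-1),\qquad \rho\,(U_{i-1}-1)\le\frac{c_{i-1}\lambda}{1-\kappa_i\lambda}\le U_i-1.$$

Consequently

$$1-\omega_i=\rho(1-\omega_{i-1})+1-\rho\le(\Pi_{i-1}-1+\nu_i)(U_i-1)\le(\Pi_i-1)(U_i-1).$$

It follows that $\Pi_k-\omega_k\le(\Pi_k-1)U_k$, and (3.4) gives $F\le\Pi_k-1$. The numbers $R$ are nonnegative, and by (2.2) their sum over all eigencoordinates is at most $\|x_0\|^2$. This proves the first inequality. The second follows from $\nu_i\le\tau_i^2/i$. □

For a constant tolerance, the recursion produces the exponent (1.1).

**LEMMA 3.3.** *If $\tau_i=\tau$ for all $i$, then $\Pi_k\le(e^{19}k)^\theta$ and $q_i\ge\theta\, i^{\theta-1}$.*

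*Proof.* Put $\Delta_i=ac_i-d_i=c_i(a-\kappa_i)$ and $D_i=c_{i-1}+d_{i-1}+2-a^2$. Subtracting $1-a$ from the second formula in (3.2) gives

$$\Delta_i=(1-a)\frac{c_i}{D_i}(\Delta_{i-1}+2a+a^2).$$

Now $c_i\le c_{i-1}+2\le(1+a^2)D_i$, and

$$(1-a)(1+a^2)(3+2a+a^2)=3-a(1-2a+2a^2)-a^4-a^5\le3.$$

By induction $0\le\Delta_i\le3$, so that $a-3/i\le\kappa_i\le a$. With $h_i=\sum_{j\le i}1/j$, we obtain $(1+a)i-3h_i\le c_i\le(1+a)i$.

The denominator of $\nu_i$ is $S_i=1+(1+a)c_{i-1}-\Delta_{i-1}$. It satisfies $S_i\ge i$ and $0\le(1+a)^2i-S_i\le6+6h_{i-1}$. Since $\tau^2=\theta(1+a)^2$,

$$\frac\theta i\le\nu_i\le\frac\theta i+\frac{6\theta(1+h_{i-1})}{i^2}.$$

The series $\sum(1+h_{i-1})/i^2=\sum i^{-2}+\sum i^{-3}$ is less than $3$. Thus $\log\Pi_k\le\theta(\log k+19)$. Finally, $1+\theta/i\ge(1+1/i)^\theta$ gives $\Pi_{i-1}\ge i^\theta$, and hence the bound on $q_i$. □

Section 5 needs a version that takes the smoothness of $x_0$ into account. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, which are absolute unless a dependence is stated.

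**LEMMA 3.4.** *Let $0<\tau\le\tau_0<1$ and $\theta(\tau_0)<\beta<1$. Every admissible sequence with constant tolerance $\tau$ satisfies*

$$\sum_{i=1}^k\|s_i\|+\|(kC)^{\beta/2}(x_k-\bar x_k)\|\lesssim\tau\|(kC)^{\beta/2}x_0\|,$$

*with a constant depending only on $\tau_0$ and $\beta$.*

*Proof.* Choose $\tau'\in(\tau_0,1)$ with $\theta(\tau')=\beta$, and form (3.1) with tolerance $\tau'$. Apply (3.3) to $y_i=x_i-\bar x_i$, which starts at zero and has the same residuals $s_i$. Since $U_k\ge1+k\lambda\ge(k\lambda)^\beta$,

$$\tau'^2\sum_i\frac{\|Cy_{i-1}\|^2}{q_i}+\frac{\|(kC)^{\beta/2}y_k\|^2}{\Pi_k}\le N^2:=\sum_i\frac{\|s_i\|^2}{q_i}.\tag{3.5}$$

Put $\bar N^2=\sum_i\|C\bar x_{i-1}\|^2/q_i$. By (2.2), (3.5) and the triangle inequality, $N\le\tau(N/\tau'+\bar N)$. Hence $N\le\tau\bar N/(1-\tau_0/\tau')$.

Jensen's inequality for the geometric distribution gives $\sum_{i\ge1}i^{1-\beta}\lambda^2(1-\lambda)^{i-1}\le\lambda^\beta$. Together with Lemma 3.3, this yields $\bar N^2\le\|C^{\beta/2}x_0\|^2/\beta$. Both terms to be estimated are at most $\Pi_k^{1/2}N$, the first by Cauchy–Schwarz and the second by (3.5). As $\Pi_k\le e^{19}k^\beta$, the result follows. □

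## 4. Matching lower bounds

The example has many eigencomponents, which decay one after another. Most of the residual is used to slow their decay and to increase their amplitudes. What is left is deposited in one slowly decaying eigenvector.

We first use a continuous spectrum. Fix $\tau\in(0,1)$ and a number of steps $m\ge1$. On $(0,1)$ let $d\mu=\theta\lambda^{\theta-1}d\lambda$, and write $\|\phi\|_\Lambda^2=\int_\Lambda\phi^2d\mu$. Define

$$N_i=2+\theta+2ai,\qquad \gamma_i=\frac{2a\theta}{N_{i-1}},\qquad \Gamma_i=\prod_{j=1}^i(1+\gamma_j),\qquad \phi_i(\lambda)=\Gamma_i(1-\lambda)^{ai},$$

$$e_i=\phi_i-(1-\lambda)\phi_{i-1},\qquad \lambda_0=\frac a{2N_m},\qquad b_i=\lambda_0^{\theta/2}(\Gamma_i-\Gamma_{i-1})\Big(1-\frac{N_{i-1}}{N_m}\Big).$$

**LEMMA 4.1.** *With $\Lambda=[\lambda_0,1)$, we have*

$$\|e_i\|_\Lambda^2+b_i^2\le\tau^2\|\lambda\phi_{i-1}\|_\Lambda^2\qquad(1\le i\le m),\tag{4.1}$$

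$$\sum_{i=1}^mb_i\ge\lambda_0^{\theta/2}\big((N_m/9)^\theta-1\big).\tag{4.2}$$

*Proof.* Fix $i$, and abbreviate $N=N_{i-1}$, $\gamma=\gamma_i$. From $1-\lambda\le(1-\lambda)^a\le1-a\lambda$ we get $0\le e_i\le(\gamma+(1-a)\lambda)\phi_{i-1}$. Hence

$$\tau^2\lambda^2\phi_{i-1}^2-e_i^2\ge F\phi_{i-1}^2,\qquad F(\lambda)=2a(1-a)\lambda^2-2(1-a)\gamma\lambda-\gamma^2.$$

The moments $I_j=\int_0^1\lambda^j\phi_{i-1}^2d\mu$ are beta integrals, with $I_1/I_0=\theta/(N-1)$ and $I_2/I_1=(1+\theta)/N$. Since $\theta/(1+\theta)=(1-a)/2$,

$$\gamma I_1=a(1-a)I_2,\qquad \gamma^2I_0\le2a\gamma I_1=2a^2(1-a)I_2.$$

It follows that $\int_0^1F\phi_{i-1}^2d\mu\ge0$. Therefore

$$\tau^2\|\lambda\phi_{i-1}\|_\Lambda^2-\|e_i\|_\Lambda^2\ge-\int_0^{\lambda_0}F\phi_{i-1}^2d\mu\ge\Gamma_{i-1}^2\lambda_0^\theta\big(\gamma^2(1-\lambda_0)^N-a(1-a)\theta\lambda_0^2\big).$$

Put $y=N/N_m<1$. Then $(1-\lambda_0)^N\ge1-y/2$, and $a(1-a)\theta\lambda_0^2/\gamma^2=a(1+a)y^2/16\le y/8$. The right side is thus at least $\Gamma_{i-1}^2\lambda_0^\theta\gamma^2(1-y)\ge b_i^2$. This proves (4.1).

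For (4.2), sum the identity $\Gamma_iN_{i-1}-\Gamma_{i-1}N_{i-2}=2a(1+\theta)\Gamma_{i-1}$, noting that $N_{-1}>0$. This gives

$$\sum_{i=1}^m(\Gamma_i-\Gamma_{i-1})N_{i-1}=2a\theta\sum_{i=1}^m\Gamma_{i-1}\le\frac{\theta}{1+\theta}\Gamma_mN_m.$$

Hence $\sum b_i\ge\lambda_0^{\theta/2}(\Gamma_m/(1+\theta)-1)$. Finally, $1+\gamma_i\ge(N_i/N_{i-1})^\theta$ gives $\Gamma_m\ge(N_m/3)^\theta$, and $1+\theta\le3^\theta$. □

The next lemma transfers the example to any matrix whose spectrum is sufficiently dense.

**LEMMA 4.2.** *Suppose that (4.1) holds on a set $\Lambda$ for $i_0<i\le m$, with $\tau'\le1$ in place of $\tau$. Let $\Lambda$ be partitioned into finitely many intervals $\Lambda_j$. Suppose that $C$ has orthonormal eigenvectors $u_j,u_*$ with eigenvalues $\lambda_j,\lambda_*$, and that $|\lambda-\lambda_j|\le\delta\lambda_j$ on $\Lambda_j$. Put $\xi_{i_0}=0$ and $\xi_i=(1-\lambda_*)\xi_{i-1}+b_i$. Then both sequences*

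$$v_i^\pm=\sum_j\|\phi_i\|_{\Lambda_j}u_j\pm\xi_iu_*\qquad(i_0\le i\le m)$$

*are admissible with tolerance $\tau'+2\delta$.*

*Proof.* Let $\tilde\lambda$ be the function equal to $\lambda_j$ on $\Lambda_j$. By the reverse triangle inequality, the $u_j$ component of the $i$th residual has modulus at most $\|e_i+(\tilde\lambda-\lambda)\phi_{i-1}\|_{\Lambda_j}$. Its $u_*$ component is $\pm b_i$. Its norm is therefore at most

$$\tau'\|\lambda\phi_{i-1}\|_\Lambda+\delta\|\tilde\lambda\phi_{i-1}\|_\Lambda\le(\tau'+2\delta)\|\tilde\lambda\phi_{i-1}\|_\Lambda\le(\tau'+2\delta)\|Cv_{i-1}^\pm\|.\qquad\square$$

**THEOREM 4.3.** *The bounds (1.2) hold for all $0<\tau<1$ and $k\ge1$. In particular, for fixed $\epsilon>0$ and $k\to\infty$,*

$$\sup\{\tau:\mathcal E_k(\tau)\le\epsilon\}=(2+o(1))\sqrt{\frac{\log(1+\epsilon^2)}{\log k}}.$$

*Proof.* The upper bound is Theorem 3.2 combined with Lemma 3.3.

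For the lower bound take $\tau'<\tau$, and apply Lemma 4.1 with tolerance $\tau'$ and $m=k$. In this paragraph $a,\theta$ belong to $\tau'$. Partition $[\lambda_0,1)$ finely enough that Lemma 4.2 applies with $\delta=(\tau-\tau')/2$, $i_0=0$ and a diagonal $C$. The resulting sequence has $\|v_0^+\|^2=1-\lambda_0^\theta$. The $u_*$ component of its terminal error is $\xi_k$, which tends to $\sum b_i$ as $\lambda_*\to0$. Put $Y_1=(N_k/9)^\theta$ and $Y_2=\lambda_0^{-\theta}>1$. If $Y_1\ge1$, then (4.2) and Cauchy–Schwarz give

$$1+\mathcal E_k(\tau)^2\ge1+\frac{(Y_1-1)^2}{Y_2-1}\ge\frac{Y_1^2}{Y_2}=\Big(\frac{aN_k}{162}\Big)^\theta\ge\Big(\frac{a^2k}{81}\Big)^\theta.$$

If $Y_1<1$, the same conclusion holds because $Y_1^2/Y_2<1$. Now let $\tau'\to\tau$.

For the last assertion, note that $\theta(\tau)\sim\tau^2/4$ as $\tau\to0$. With $\tau=c/\sqrt{\log k}$, both bounds in (1.2) tend to $e^{c^2/4}$. Since $\mathcal E_k$ is nondecreasing in $\tau$, the formula follows. □

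The series in Theorem 3.2 is also the right one for decreasing tolerances. The following example uses the separation of time scales behind the path length bounds of [7].

**PROPOSITION 4.4.** *Let $1>\tau_1\ge\tau_2\ge\dots>0$. Then $\sup_k\mathcal E(\tau_1,\dots,\tau_k)<\infty$ if and only if $\sum_i\tau_i^2/i<\infty$.*

*Proof.* Sufficiency is Theorem 3.2. For necessity let $k=2^l-1$. Give $C$ orthonormal eigenvectors $u_j$ with eigenvalues $2^{-j-1}$, $0\le j<l$, and a further one $u_*$ whose eigenvalue tends to zero. Take $x_0=\sum_j\tau_{2^{j+1}}u_j$ and $s_i=\tau_i\|C\bar x_{i-1}\|u_*$. This is admissible by orthogonality.

For $2^j\le i<2^{j+1}$ we have $\|C\bar x_{i-1}\|\ge2^{-j-1}\tau_{2^{j+1}}/e$. Thus $\sum_i\|s_i\|\ge\|x_0\|^2/(2e)$, and $\mathcal E\ge\|x_0\|/(2e)$. Finally, $\|x_0\|^2\ge\sum_{i=2}^k\tau_i^2/i$. □

Tolerances that increase in time avoid the logarithm. For example, with $\tau_i=\epsilon i/k$ and $\epsilon<1$, Theorem 3.2 gives $\mathcal E^2\le e^{\epsilon^2}-1$ for every $k$.

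## 5. Application to boundary control

We now take the problem of [5] on the unit cube, with the seven-point stencil and terminal time $1$. Let $n\ge3$, $1\le k\le n^2$, $\delta t=1/k$ and $r=n^2/k\ge1$. There are $(n-1)^3$ interior nodes, and the controls sit at the $6(n-1)^2$ boundary nodes adjacent to them. Write $\hat A=n^2L$ and $M=n^2M_0$, where each column of $M_0$ is a coordinate vector. Then

$$B=I+rL,\qquad f=rM_0p,\qquad X=L^{-1}M_0,\qquad \|M_0\|\le\sqrt6.$$

The matrix $L$ is the Kronecker sum of three copies of $L_1=\operatorname{tridiag}(-1,2,-1)$. The eigenvectors of $L_1$ have entries $\sqrt{2/n}\sin(jl\pi/n)$, and its eigenvalues are

$$\mu_j=4\sin^2\frac{j\pi}{2n}\in\Big[\frac{4j^2}{n^2},\frac{\pi^2j^2}{n^2}\Big],\qquad 1\le j<n.$$

In particular,

$$\|B^{-i}\|\le(1+12i/k)^{-1}.\tag{5.1}$$

Let $u_*$ be the unit eigenvector of $L$ with indices $(2,1,1)$, and let $\lambda_*$ be its eigenvalue for $C$.

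**LEMMA 5.1.** *We have $\|J\|\asymp\|J^Tu_*\|\asymp\sqrt n$ and $(1-\lambda_*)^k\gtrsim1$. For $0<\beta<1$ with $\beta\ne1/2$,*

$$\|(kC)^{\beta/2}X\|\lesssim\sqrt n+rk^{\beta/2},\tag{5.2}$$

*with a constant depending only on $\beta$.*

*Proof.* If $\psi\ge0$ is nonincreasing, then $\psi(L)\preceq\psi(L_1)\otimes I\otimes I$, and likewise in the other directions. Treating the six faces separately, and using $\sin^2(j\pi/n)\le\mu_j$, we find

$$\|M_0^T\psi(L)M_0\|\le\frac{12}n\sum_{j=1}^{n-1}\mu_j\psi(\mu_j).$$

The choice $\psi(t)=t^{-2}$ gives $\|J\|^2\le\|X\|^2\lesssim n$. The eigenvalues of $C$ are at most $\min(1,rt)$, where $t$ is the corresponding eigenvalue of $L$. So the choice $\psi(t)=t^{-2}(k\min(1,rt))^\beta$ gives

$$\|(kC)^{\beta/2}X\|^2\lesssim n\sum_{j\ge1}j^{-2}\min(k,j^2)^\beta\lesssim n+nk^{\beta-1/2}.$$

Since $nk^{-1/2}=\sqrt r\le r^2$, this proves (5.2).

The eigenvalue of $L$ at $u_*$ is at most $6\pi^2/n^2$, so $(1-\lambda_*)^k\ge e^{-6\pi^2}$. A single face gives $\|M_0^Tu_*\|\ge\sqrt{2/n}\sin(\pi/n)\gtrsim n^{-3/2}$. By (5.1), $\|J^Tu_*\|\gtrsim n^2\|M_0^Tu_*\|\gtrsim\sqrt n$. □

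Let $\mathcal H_Z(\tau)$ and $\mathcal H_W(\tau)$ be the suprema of $\|g\|/(\|H\|\|p\|)$ over all $p\ne0$ and all residuals, in both sweeps, that pass (Z) and (W), respectively.

**THEOREM 5.2.** *Let $n\ge3$, $1\le k\le n^2$ and $0<\tau<1$.*

*(a) We have $\mathcal H_Z(\tau)\gtrsim\tau(k+n^{3/2})$. If $k\tau\le1$, then also $\mathcal H_Z(\tau)\lesssim\tau(k+n^{3/2})$.*

*(b) If $\tau\le\tau_0<1$ and $\theta(\tau_0)<\beta<1$, then $\mathcal H_W(\tau)\lesssim\tau(1+n^{3/2}k^{\beta/2-1})$, with a constant depending only on $\tau_0,\beta$.*

*(c) We have $\mathcal H_W(\tau)\gtrsim\tau(1+n^{3/2}/k)$. If $0<\beta<\theta(\tau)$, then also $\mathcal H_W(\tau)\gtrsim n^{3/2}k^{\beta/2-1}$, with a constant depending only on $\tau,\beta$.*

*The lower bounds hold already for the constant vector $p=\mathbf 1$ and exact adjoint solves.*

*Proof.* Throughout we use $\|H\|\asymp n$ and $r/\sqrt n=n^{3/2}/k$.

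*Upper bound in (a).* Put $D=\|J\|\|p\|+\|f\|\lesssim(\sqrt n+r)\|p\|$ and $\Sigma_i=\sum_{l\le i}\|s_l\|$. Since $\|z_i-\bar z_i\|\le\Sigma_i$, test (Z) gives $\Sigma_i+D\le(1+\tau)(\Sigma_{i-1}+D)$. For $k\tau\le1$, it follows that $\Sigma_k\le2k\tau D$ and $\|z_k\|\le3D$. In the same way, $\sum\|t_i\|\le2k\tau\|z_k\|$. By (2.1), $\|g\|\le8k\tau\|J\|D$, as required.

*Proof of (b).* Decreasing $\beta$ slightly if necessary, assume $\beta\ne1/2$. The forward sweep starts from $x_0=-(Xp+f)$, so (5.2) gives

$$\|(kC)^{\beta/2}x_0\|\lesssim(\sqrt n+rk^{\beta/2})\|p\|.$$

The adjoint sweep starts from $Bz_k=(x_k-\bar x_k)-(I-B^{-k})x_0$. By Lemma 3.4, this vector obeys the same estimate. Applying Lemma 3.4 to both sweeps,

$$\sum_i(\|s_i\|+\|t_i\|)\lesssim\tau(\sqrt n+rk^{\beta/2})\|p\|.$$

Now use (2.1).

*A reduction for the lower bounds.* Take $p=\mathbf 1$ and $t_i=0$. Then $Xp$ is the vector of ones, so $\|Xp\|\asymp\sqrt n\|p\|$; also $\|f\|\ge r\|p\|$. We have $B\bar z_i=\sum_{j<i}B^{-j}f$, whence $\|B\bar z_i\|\ge\|f\|$. Combining this with (5.1),

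$$\|B\bar z_i\|\gtrsim(\sqrt n+r)\|p\|\qquad(k/2\le i\le k).\tag{5.3}$$

The exact states are even under reflection of the first coordinate. We choose all $s_i$ odd, as $u_*$ is. Then $y_i=x_i-\bar x_i$ is odd, and

$$\|z_{i-1}+f\|\ge\|B\bar z_i\|,\qquad \|Cx_{i-1}\|^2=\|C\bar x_{i-1}\|^2+\|Cy_{i-1}\|^2.\tag{5.4}$$

Suppose that the two residual sequences $s_i'+\sigma_iu_*$ and $s_i'-\sigma_iu_*$, with $\sigma_i\ge0$, both pass the test. The corresponding vectors $g$ differ by $2\sum_i\sigma_i(1-\lambda_*)^{k-i+1}J^Tu_*$. By Lemma 5.1, one of them satisfies

$$\frac{\|g\|}{\|H\|\|p\|}\gtrsim\frac{\sum_i\sigma_i}{\sqrt n\,\|p\|}.\tag{5.5}$$

*Lower bound in (a), and first bound in (c).* Take $s_i'=0$. For (Z), put $\sigma_i=\tau\|B\bar z_i\|$, and apply (5.3)–(5.5). For (W), put $\sigma_i=\tau\|C\bar x_{i-1}\|$. Then $\sum\sigma_i\ge\tau\|\bar x_k-x_0\|=\tau\|B\bar z_k\|$, and the same three formulas apply.

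*Second bound in (c).* Constants may now depend on $\tau,\beta$. For bounded $k$ the claim follows from the first bound, so assume that $k$, and hence $n$, is large. Choose $\tau'<\tau$ with $\theta(\tau')=\beta$, and put $\delta=(\tau-\tau')/3$.

Let $u_j$ be the unit eigenvector with indices $(2j,1,1)$, where $2\le j<n/2$, and let $\lambda_j$ be its eigenvalue for $C$. These vectors are odd and orthogonal to $u_*$. We have

$$\lambda_{j+1}/\lambda_j\le\mu_{2j+2}/\mu_{2j}\le(1+1/j)^2,$$

and the largest $\lambda_j$ is at least $1/2$. Fix $j_0\ge2$ with $(1+1/j_0)^2\le1+\delta$. Then $\lambda_{j_0}\le D_0/k$, where $D_0=\pi^2(4j_0^2+2)$. Every point of $[D_0/k,1/2]$ therefore lies in one of the intervals $[\lambda_j,(1+\delta)\lambda_j]$.

Use the example of Lemma 4.1 with tolerance $\tau'$ and $m=\lfloor k/(8D_0)\rfloor$; below, $a$ belongs to $\tau'$. For large $k$ we have $2am\le N_m\le4am$, so $D_0/k\le\lambda_0\le1/4$. Moreover,

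$$\|\lambda\phi_i\|_{(1/2,1)}\le\Gamma_i2^{-ai},\qquad \|\lambda\phi_i\|_{[1/4,1/3]}\gtrsim\Gamma_i(2/3)^{ai}.$$

Hence there is an $i_0$, independent of $n$ and $k$, such that

$$\|\lambda\phi_i\|_{[\lambda_0,1)}\le(1+\delta)\|\lambda\phi_i\|_{[\lambda_0,1/2]}\qquad(i\ge i_0).$$

Thus (4.1) holds on $\Lambda=[\lambda_0,1/2]$ for $i_0<i\le m$, with tolerance $\tau'+\delta$. Lemma 4.2 gives odd sequences $v_i^\pm$ that are admissible with tolerance $\tau$. They have a common initial vector, of norm at most $\Gamma_{i_0}$.

Put $\varrho=\tau\|f\|/\Gamma_{i_0}$. Choose the residuals so that

$$y_l=\varrho\,v_{i_0+l-1}^\pm\qquad(1\le l\le m-i_0+1),$$

and solve the remaining steps exactly. The first step passes (W) because $\|s_1\|\le\tau\|f\|=\tau\|Cx_0\|$. The later steps pass it by (5.4). The two residual sequences differ only in their components $\pm\varrho b_i$ along $u_*$. By (4.2) and the definition of $b_i$,

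$$\sum_{i=i_0+1}^mb_i\ge\lambda_0^{\beta/2}\big((N_m/9)^\beta-\Gamma_{i_0}\big)\gtrsim k^{\beta/2}.$$

Since $\varrho\gtrsim r\|p\|$, the claim follows from (5.5). □

These errors are visible in the outer iteration. In every example $g$ is odd and $p$ is even, so $(g,p)=0$. Run inexact CG from zero with right-hand side $\mathbf 1$. Its first step length is $\|p\|^2/(Hp,p)\ge1/\|H\|$. The lower bounds of Theorem 5.2 therefore also hold for the relative gap between the true and computed residuals after one step.

Parts (b) and (c) locate the transition to mesh independence.

**COROLLARY 5.3.** *Fix $0<\tau<1$ and $0<\chi\le2$, and let $k=\lfloor n^\chi\rfloor$. As $n\to\infty$,*

$$\mathcal H_W(\tau)=n^{\max\{0,\ 3/2-\chi+\chi\theta(\tau)/2\}+o(1)}.$$

*For $\chi\le3/2$ it is unbounded. For $\chi>3/2$ it is bounded if $\tau<\tau_*$ and unbounded if $\tau>\tau_*$, where*

$$\tau_*=\frac{2\sqrt{\chi(2\chi-3)}}{3(\chi-1)}.$$

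*In particular, $\tau_*=2\sqrt2/3$ for $k=n^2$.*

*Proof.* Let $\beta$ tend to $\theta(\tau)$ from both sides in Theorem 5.2. The second entry of the maximum vanishes when $\theta=2-3/\chi$, and (1.1) is equivalent to $\tau=2\sqrt\theta/(1+\theta)$. For $\tau<\tau_*$, choose $\beta\in(\theta(\tau),2-3/\chi)$ in (b) to obtain boundedness. □

We can now compare with [5]. Write the bound on $\|E\|$ demanded by the outer iteration as $\eta\|H\|$, with $0<\eta\le1$. Up to a fixed factor, the forward tolerance derived in [5, §5], before it is simplified for the experiments, is

$$\frac{1-\|B^{-1}\|}{1-\|B^{-1}\|^k}\cdot\frac{\eta\|H\|\|p\|}{\sqrt k\,\|f\|\,\big\|J^T[B^{-k},\dots,B^{-1}]\big\|}.$$

The first factor has order $1/k$. By Lemma 5.1, the last norm has order $\sqrt{kn}$. For $p=\mathbf 1$ we have $\|f\|\asymp r\|p\|$, so the tolerance has order $\eta/(kn^{3/2})$.

By Theorem 5.2(a), it can be enlarged by a factor of order $\min(k,n^{3/2})$, and by no more, as long as the test (Z) is kept. Table 5.1 gives the comparison for $k=n^2$. Its last row follows from (c) and from (b) with $\tau_0=1/2$, $\beta=1/4$.

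| Stopping rule | Order of the tolerance |
|---|---|
| (Z), as derived in [5], for $p=\mathbf 1$ | $\eta\,n^{-7/2}$ |
| (Z), largest that guarantees $\Vert E\Vert\le\eta\Vert H\Vert$ | $\eta\,n^{-2}$ |
| (W), largest that guarantees $\Vert E\Vert\le\eta\Vert H\Vert$ | $\eta$ |

TABLE 5.1. *Tolerances per time step for $k=n^2$ and $0<\eta\le1$.*

## 6. Conclusions

For symmetric positive definite problems, a fixed residual reduction from the previous state allows the terminal error of backward Euler to grow like $k^{\theta(\tau)/2}$, and no faster. The growth is mild for small tolerances, since $\theta(\tau)\sim\tau^2/4$, and relaxing the tolerance in time removes it.

For the boundary control problem of [5] with $k\le n^2$, we have found the largest safe tolerance for the original stopping test up to absolute constants. For the warm-started test we have found the exact exponent of the Hessian error. We have not settled whether that error is bounded at the critical value $\tau=\tau_*$, nor how much of the worst case CG with a fixed preconditioner can attain.
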